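# The Price of Hidden Regimes in Distributionally Robust CVaR Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A regime-switching ambiguity set assigns a Wasserstein ball of return laws to each market regime. We ask how much more conditional value-at-risk (CVaR) an investor must accept in the worst case when the regime is hidden and the return law moves adversarially within the current ball. ***Methodology/results:*** We assume bounded returns and take the balls and the transition matrix as given. When regimes switch at rate $\varepsilon\to0$, the extra long-run risk per period is $(C^*+o(1))\,\varepsilon\log(1/\varepsilon)$, and we give a variational formula for $C^*\ge0$. The condition is that no two regimes share a least favorable law. The balls may overlap or be nested. Without the condition, the extra risk can be at least of order $\sqrt\varepsilon$. When the regimes have distinct robust CVaR values, an explicit filter keeps the extra risk within a constant multiple of the entropy rate of the regime chain, at any switching speed. For a fixed number of regimes and polyhedral support, a near-minimax policy is obtained from polynomially many convex programs of polynomial size. ***Managerial implications:*** A robust investor does not need the regimes to be statistically distinguishable. If regimes are persistent and their robust risks differ, it suffices to check each regime's portfolio against its own risk certificate.

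**Keywords:** regime-switching ambiguity • hidden Markov model • robust filtering • least favorable distribution • portfolio selection

## 1. Introduction

Financial markets pass through persistent regimes, and the return law within a regime is neither known exactly nor constant. Pun, Wang, and Yan (2023) model this with a Markov chain of regimes and one Wasserstein ball per regime. They minimize worst-case CVaR and prove guarantees when regimes are observed. Their best empirical results, however, come from inferring regimes with a hidden Markov model (HMM), and they leave the theory of that case open.

Hidden regimes raise two questions. One is how to estimate the balls from unlabeled history, which we do not address. The other remains even with a perfectly labeled history: today's regime is unknown, and the ambiguity set supplies no likelihood with which to infer it. On a continuum of returns, each ball of positive radius contains laws that give the observed return any sufficiently small mass. Applying Bayes' rule law by law therefore produces every posterior. Robust change detection does not resolve the difficulty, because overlapping balls cannot be told apart.

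We study the resulting game. The investor maps past returns to portfolios. Nature sees the regime and the history, and chooses each period's return law from the current ball. The *price of hidden regimes* is the minimax risk in this game minus the minimax risk with observed regimes. Throughout, returns are bounded and the model is known to the investor. We make three contributions.

First, we show how to solve the game for any transition matrix. For polyhedral support, a near-minimax filter updates one number per regime by a weighted nearest-neighbor rule. The underlying convex programs have polynomial size when the number of regimes is fixed (Theorems 1 and 2).

Second, we give a simple filter that uses only the single-regime robust solutions. If their values are distinct, its price is at most an explicit multiple of the entropy rate of the chain (Theorem 3). The standard expert-tracking bound is the square root of that rate.

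Finally, our main result gives the exact leading constant of the price for persistent regimes, provided no two regimes share a least favorable law (Theorem 4). The constant is not determined by the divergence between the balls, which may be zero. Only the least favorable laws of the outgoing regime enter, whereas the whole ball of the incoming regime does.

Section 2 discusses earlier work, Section 3 presents the model and its reformulation, and Section 4 analyzes the price. Section 5 works through two examples, and Section 6 concludes. The theorems are proved in the appendices.

We write $[K]=\{1,\dots,K\}$ and $\Delta$ for the probability simplex on $[K]$. Beliefs $p\in\Delta$ are row vectors. KL denotes relative entropy, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Spaces of laws carry the weak topology, in which KL and TV are jointly lower semicontinuous.

## 2. Related Works

### 2.1. Distributionally Robust Optimization

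We use the Wasserstein duality of Mohajerin Esfahani and Kuhn (2018) and Gao and Kleywegt (2023). Shyamalkumar and Wang (2026) study portfolios under an ambiguous mixture. Least favorable laws for testing go back to Huber and Strassen (1973), with a Wasserstein version in Gao et al. (2018). Our finite program has the multimarginal structure that García Trillos et al. (2023) found in adversarial classification. Taşkesen et al. (2023) solve a partially observed Wasserstein problem with linear dynamics and Gaussian nominal noise.

### 2.2. Optimization Under Time-Varying Uncertainty

Our game is related to robust partially observable decision processes (Osogami 2015, Nakao et al. 2021) and to Markov games with one informed player (Renault 2006). The belief recursion and the vector promises in Theorem 1 are adapted from this literature and from Blackwell (1956). Zamir (1972) showed that the value of private information in repeated games can vanish at different speeds, depending on the game.

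Exponential weights over regime paths (Herbster and Warmuth 1998, Vovk 1999) bound our price by $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. Algorithm 2 keeps that forward recursion but changes both the scores and the action. Knowledge of an optimal value is also known to reduce regret in stochastic bandits (Bubeck et al. 2013).

### 2.3. Regime-Switching Models

The closest result is due to Khasminskii and Zeitouni (1996). For known, distinct emission laws, they show that the optimal filtering error is of order $\varepsilon\log(1/\varepsilon)$, with a constant built from reciprocal relative entropies. Robust quickest detection treats a single change between separated sets of laws (Unnikrishnan et al. 2011, Xie et al. 2024). Han et al. (2024) obtain prediction rates for unknown HMMs with fixed emission laws.

In our setting the emission laws are chosen adaptively, their sets may intersect, and nature's choice affects the loss as well as the information. We know of no earlier sharp result for this case.

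## 3. Distributionally Robust Portfolio Optimization with Hidden Regimes

### 3.1. Preliminaries

Returns lie in a compact set $\Xi\subset\mathbb R^I$, and portfolios lie in a polytope $\mathcal X$. A decision $y=(x,v)\in\mathcal Y$ consists of a portfolio and a threshold. The threshold ranges over a compact interval containing all possible losses $-x'r$. For $\eta\in(0,1)$, let

$$\ell(y,r)=v+\frac{(-x'r-v)^+}{1-\eta},\qquad \ell(y,P)=\int\ell(y,r)\,dP(r),\qquad b(P)=\min_{y}\ell(y,P).$$

Minimizing $\ell(y,P)$ over $v$ gives the CVaR of $x$ under $P$ (Rockafellar and Uryasev 2002). Let $B=\max\ell-\min\ell>0$.

There are $K\ge2$ regimes. Regime $k$ has samples $r_{nk}\in\Xi$, $n\in[N_k]$. Its ball $\mathcal U_k$ consists of the laws on $\Xi$ within type-1 Wasserstein distance $\theta_k>0$ of their empirical law, for a norm $\|\cdot\|$. By the minimax theorem, its robust CVaR is

$$R_k=\min_y\max_{P\in\mathcal U_k}\ell(y,P)=\max_{P\in\mathcal U_k}b(P).$$

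Its robust decisions and its *least favorable laws* are

$$\mathcal Y_k^*=\Big\{y:\max_{P\in\mathcal U_k}\ell(y,P)=R_k\Big\},\qquad \mathcal U_k^*=\{P\in\mathcal U_k:b(P)=R_k\}.$$

Both sets are nonempty, convex, and compact.

Apart from Theorem 2 and the CVaR interpretation, our theorems use only the following properties: $\mathcal Y$ is compact and convex, $\ell$ is continuous and convex in $y$, and each $\mathcal U_k$ is nonempty, compact, and convex.

### 3.2. Regime-Switching Ambiguity with Hidden Regimes

Let $A=(a_{ij})$ be a transition matrix with stationary law $\pi$. A *market* is a process $(s_t,r_t)_{t\le T}$ with three properties:

1. The first regime $s_1$ has law $\pi$.
2. Given $(s_{1:t},r_{1:t-1})$, the law of $r_t$ belongs to $\mathcal U_{s_t}$.
3. Given $(s_{1:t},r_{1:t})$, the law of $s_{t+1}$ is row $s_t$ of $A$.

A *policy* chooses $y_t$ as a Borel function of $r_{1:t-1}$. Define

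$$V_T=\inf_{\text{policies}}\ \sup_{\text{markets}}\ \frac1T\,\mathbb E\sum_{t=1}^T\ell(y_t,r_t).\tag{1}$$

An investor who sees $s_t$ has minimax risk $V^{\rm obs}=\sum_k\pi_kR_k$. An investor who sees only $s_{t-1}$, as in Pun et al. (2023), pays at most $B\sum_i\pi_i(1-a_{ii})$ more. This difference is of lower order in Theorem 4.

### 3.3. Reformulation

Given a belief $p$ and laws $P_k\in\mathcal U_k$, write $\bar P=\sum_kp_kP_k$. The posterior after a return $r$ is $p^r_k=p_k\,(dP_k/d\bar P)(r)$. Define

$$(\mathcal T\Phi)(p)=\max_{P_k\in\mathcal U_k,\ k\in[K]}\Big\{b(\bar P)+\int\Phi(p^rA)\,d\bar P(r)\Big\},\qquad \Phi_0=0,\quad\Phi_t=\mathcal T\Phi_{t-1}.\tag{2}$$

**Theorem 1.** *We have $V_T=\Phi_T(\pi)/T$, and $V=\lim_TV_T$ exists. The value in (1) is unchanged if $\ell(y_t,r_t)$ is replaced by the conditional CVaR of $-x_t'r_t$ given $r_{1:t-1}$.*

The price of hidden regimes is $V-V^{\rm obs}$.

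To make (2) finite, let $G\subset\Delta$ be the grid of beliefs with denominator $N_G$. For $h:G\to\mathbb R$, let $\mathcal F(h)$ be the set of $(y,\alpha,\beta,u)$ with $y\in\mathcal Y$, $\beta\ge0$, and

$$
\begin{aligned}
&u_k=\beta_k\theta_k+\frac1{N_k}\sum_n\alpha_{nk}&&\forall k\in[K],\\
&\sum_kd_k\big(\alpha_{n_kk}+\beta_k\|r-r_{n_kk}\|\big)\ge\ell(y,r)+h(d)&&\forall d\in G,\ (n_k)\in\textstyle\prod_k[N_k],\ r\in\Xi.
\end{aligned}\tag{3}
$$

Let $F(p;h)$ be the infimum of $p\cdot u$ over $\mathcal F(h)$.

**Algorithm 1** (Near-Minimax Filter)

**Input:** accuracy $\delta>0$.

1. Set $N_G=\lceil3BT^2K/\delta\rceil$ and $h_0=0$. Compute $h_t(d)=F(dA;h_{t-1})$ for $d\in G$ and $1\le t<T$.
2. In period $t$, optimize over $\mathcal F(h_{T-t})$ to accuracy $\delta/3$. Minimize $\pi\cdot u$ if $t=1$, and $\max_i[(Au)_i-\gamma_i]$ otherwise. Use the resulting decision $y$.
3. After observing $r_t$, set $\gamma_k=\min_n\{\alpha_{nk}+\beta_k\|r_t-r_{nk}\|\}-\ell(y,r_t)$ for each $k$. Return to Step 2 for the next period.

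**Theorem 2.** *Let $\Xi$ be a polytope. The worst-case risk of Algorithm 1 in (1) is at most $V_T+\delta$. For fixed $K$, the number and sizes of its convex programs are polynomial in $T$, $B/\delta$, and the size of the data. They are linear programs for the $\ell_1$ and $\ell_\infty$ norms and second-order cone programs for the $\ell_2$ norm.*

## 4. The Price of Hidden Regimes: Algorithm and Theoretical Analysis

### 4.1. A Certificate-Based Algorithm

The next filter needs only one robust decision $y_k^*\in\mathcal Y_k^*$ per regime and its certificate $R_k$. Suppose that $g=\min_{i\ne j}|R_i-R_j|>0$.

**Algorithm 2** (Certificate Filter)

Set $\nu=g/(9B^2)$ and start with uniform $p$. In each period:

1. Compute $m_k=1+\sum_lp_l\,\mathrm{sign}(R_l-R_k)$ and use $y_t=\sum_kp_km_ky_k^*$.
2. Observe $r_t$ and compute the scores $z_{tk}=R_k+m_k\big(\ell(y_k^*,r_t)-R_k\big)$.
3. Multiply each $p_k$ by $e^{-\nu z_{tk}}$, normalize, and replace $p$ by $pA$.

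The weights $p_km_k$ are the law of the lower-risk regime among two independent draws from $p$. This tilt offsets the second-order cost of exponential weighting.

**Theorem 3** (Entropy Bound). *Let $H(A)=-\sum_{i,j}\pi_ia_{ij}\log a_{ij}$. If $g>0$, then in every market Algorithm 2 satisfies*

$$\frac1T\,\mathbb E\sum_{t=1}^T\ell(y_t,r_t)\le V^{\rm obs}+\frac{9B^2}{g}\Big(H(A)+\frac{\log K}T\Big).$$

**Remark 1.** The proof uses the balls only through the $K$ inequalities $\ell(y_k^*,P)\le R_k$. If certificates estimated from an independent labeled sample are valid with some probability, the bound holds with that probability. If the filter uses a positive estimate $\hat A$, then $H(A)$ is replaced by $-\sum_{i,j}\pi_ia_{ij}\log\hat a_{ij}$.

### 4.2. Theoretical Analysis for Persistent Regimes

**Assumption 1** (Persistence). *$A=\mathrm{Id}+\varepsilon\Lambda$, where $\Lambda=(\lambda_{ij})$ is a fixed irreducible generator with stationary law $\pi$. The balls and the loss do not depend on $\varepsilon$.*

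**Assumption 2** (No Shared Least Favorable Law). *$\mathcal U_i^*\cap\mathcal U_j^*=\emptyset$ for $i\ne j$.*

Assumption 2 holds whenever the $R_k$ are distinct. As a function of $\theta_k$, the value $R_k$ is concave and nondecreasing, so it increases strictly until it reaches the maximum of $b$ over all laws on $\Xi$. Assumption 2 therefore holds for almost all radii below that level.

For $i\ne j$, define

$$\Gamma_{ij}(P)=\min_{y\in\mathcal Y_i^*}\ell(y,P)-R_j,\qquad c_{ij}=\sup\Big\{\frac{\Gamma_{ij}(P)}{\mathrm{KL}(P\|Q)}:\ P\in\mathcal U_j,\ Q\in\mathcal U_i^*,\ \Gamma_{ij}(P)>0\Big\}.\tag{4}$$

An empty supremum, and a ratio with infinite denominator, are zero. The numerator is the excess risk from keeping a robust decision of regime $i$ after a switch to $j$. The denominator is the rate at which evidence of the switch arrives.

**Theorem 4** (Exact Price of Hidden Regimes). *Under Assumptions 1 and 2, every $c_{ij}$ is finite, and as $\varepsilon\to0$,*

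$$V-V^{\rm obs}=\big(C^*+o(1)\big)\,\varepsilon\log\frac1\varepsilon,\qquad C^*=\sum_{i\ne j}\pi_i\lambda_{ij}c_{ij}.$$

We explain why $Q$ ranges only over $\mathcal U_i^*$. Nature could conceal a switch by making regime $i$ resemble regime $j$. It would have to do so on histories where no switch has occurred, and these are far more likely. There, a law outside $\mathcal U_i^*$ lets the investor achieve less than $R_i$, which costs nature more than the concealment earns.

The upper bound expresses this through a concave potential on beliefs. In the lower bound, nature plays a near-maximizer $P$ of (4) for about $\log(1/\varepsilon)/\mathrm{KL}(P\|Q)$ periods after each switch. At other times it stays close to the least favorable law that best imitates recent returns.

**Remark 2.** If each $\mathcal U_k$ is a single law $P_k$, then $c_{ij}=\Gamma_{ij}(P_j)/\mathrm{KL}(P_j\|P_i)$. This is the form found by Khasminskii and Zeitouni (1996). Because $H(A)=O(\varepsilon\log(1/\varepsilon))$, Algorithm 2 has the optimal order whenever $g>0$ and $C^*>0$.

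## 5. Case Studies

Both examples are analytical. Write $\tau=1-\eta$, and let $\mathrm{kl}$ denote Bernoulli relative entropy.

### 5.1. Nested Bull and Bear Regimes

There is cash and one risky asset, held long only. The risky return is $-1$ with probability $q$ and $+1$ otherwise. On this two-point support, Wasserstein balls are intervals of $q$. Take

$$\mathcal U_k=[0,\bar q_k],\qquad 0<\bar q_1<\tau/2<\bar q_2<\tau.$$

The bull ball lies inside the bear ball, so nature can make the returns independent of the regimes.

A risky weight $x$ has CVaR $x(2q/\tau-1)$. In the bull regime, $R_1=2\bar q_1/\tau-1<0$, $\mathcal U_1^*=\{\bar q_1\}$, and the robust decision is $(x,v)=(1,-1)$. In the bear regime, $R_2=0$, $\mathcal U_2^*=[\tau/2,\bar q_2]$, and the robust decision is $(0,0)$. Theorem 4 applies with

$$c_{12}=\max_{\tau/2\le q\le\bar q_2}\frac{2q/\tau-1}{\mathrm{kl}(q\|\bar q_1)},\qquad c_{21}=\frac{1-2\bar q_1/\tau}{\mathrm{kl}(\bar q_1\|\tau/2)}.$$

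Both constants are positive and finite, although the divergence between the balls is zero. The cost of missing a recovery depends on the break-even probability $\tau/2$ and not on $\bar q_2$.

### 5.2. A Shared Least Favorable Law

This example shows that Assumption 2 cannot be dropped. Take two assets held long only, $\Xi=\{0,-e_1,-e_2\}$, and the $\ell_\infty$ norm. Wasserstein distance then equals TV. Describe a law by the probabilities $(q_1,q_2)$ of $-e_1$ and $-e_2$.

Fix rationals $0<\theta<q_0\le\tau/3$. Give both balls radius $\theta$, with centers $(q_0-\theta,q_0+\theta/2)$ and $(q_0+\theta/2,q_0-\theta)$. On both balls $q_1+q_2<\tau$, so CVaR equals $(x_1q_1+x_2q_2)/\tau$. Hence $R_1=R_2=q_0/\tau$, and $(q_0,q_0)$ is least favorable in both regimes.

Let $a_{12}=a_{21}=\varepsilon$ and $d=\sqrt{q_0\varepsilon}/4$. For small $\varepsilon$, nature may play $(q_0,q_0+d)$ in regime 1 and $(q_0+d,q_0)$ in regime 2. The excess risk is at least $d/\tau$ times the weight on the riskier asset.

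Condition on the full history up to time $t-\lceil1/\varepsilon\rceil$. Each value of $s_t$ has probability at least $(1-e^{-2})/2>0.4$. Along any regime path, the intervening returns have relative entropy at most $2d^2/(q_0\varepsilon)=1/8$ with respect to independent draws from $(q_0,q_0)$. By Pinsker's inequality, the TV distance is at most $1/4$. The expected weights on the riskier asset under $s_t=1$ and $s_t=2$ therefore sum to at least $1/2$. It follows that

$$V-V^{\rm obs}\ge\frac{\sqrt{q_0\varepsilon}}{20\tau}.$$

## 6. Conclusions

For bounded returns and persistent regimes with no shared least favorable law, we have determined the coefficient of $\varepsilon\log(1/\varepsilon)$ in the price of hidden regimes. It is finite even when the balls overlap. When the robust risks are distinct, a filter built from single-regime certificates has a price of at most this order. Unbounded returns, and the joint estimation of the balls from unlabeled data, remain outside our analysis.

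## Appendix A. Proofs of Theorems 1 and 2

We use Fan's (1953) minimax theorem in the following form. Maximum and infimum can be interchanged for a function that is concave and upper semicontinuous on a compact convex set in the maximizing variable, and convex on a convex set in the other.

Let $\mathcal M$ be the compact convex set of tuples $\mu=(p_kP_k)_k$ with $p\in\Delta$ and $P_k\in\mathcal U_k$. For a bounded, upper semicontinuous, concave $\Phi$ on $\Delta$, let

$$S(\Phi)=\{u\in\mathbb R^K:p\cdot u\ge\Phi(p)\ \ \forall p\in\Delta\}.$$

This set is convex and closed under increasing coordinates, and $\Phi(p)=\inf_{u\in S(\Phi)}p\cdot u$.

**Lemma 1.** *For every such $\Phi$, every stochastic matrix $C$, and every $\mu\in\mathcal M$,*

$$b(\bar P)+\int\Phi(p^rC)\,d\bar P=\inf_{y,\gamma}\sum_k\int\big[\ell(y,r)+(C\gamma(r))_k\big]\,d\mu_k,$$

*where $y\in\mathcal Y$ and $\gamma:\Xi\to S(\Phi)$ is continuous.*

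**Proof.** The sum equals $\ell(y,\bar P)+\int(p^rC)\cdot\gamma(r)\,d\bar P$, which is at least the left side. Conversely, $\Phi$ is the infimum over a countable dense subset of $S(\Phi)$. By monotone convergence, a measurable $\gamma$ with finitely many values comes arbitrarily close to the left side. Approximate the indicators of its values in $L^1(\bar P)$ by continuous convex weights. ∎

**Proof of Theorem 1.** By Lemma 1, the objective in (2) is an infimum of continuous affine functions of $\mu$. Thus the maximum is attained, and inductively each $\Phi_t$ is bounded, concave, and upper semicontinuous. We show that the total value is $\Phi_T(p)$ for any initial law $p$.

*Upper bound.* Fix $\zeta>0$ and $u\in S(\mathcal T\Phi)$. Subtract $\sum_ku_k\mu_k(\Xi)$ from the sum in Lemma 1, with $C=A$, and apply Fan's theorem on $\mathcal M$. This gives $(y,\gamma)$ such that

$$\int\big[\ell(y,r)+(A\gamma(r))_k\big]\,dP\le u_k+\zeta\qquad\forall k,\ \forall P\in\mathcal U_k.\tag{5}$$

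Start with $u^1\in S(\Phi_T)$ satisfying $p\cdot u^1\le\Phi_T(p)+\zeta$. In period $t$, apply (5) with $u=u^t$ and $\Phi=\Phi_{T-t}$. Use $y$, and let $u^{t+1}$ be $\gamma(r_t)$ rounded up to $\zeta\mathbb Z^K$. Only finitely many vectors are reachable, so the policy is Borel. In every market,

$$\mathbb E\big[\ell(y_t,r_t)+u^{t+1}_{s_{t+1}}\big]\le\mathbb E\,u^t_{s_t}+2\zeta.$$

Because $u^{T+1}\ge0$, the expected total loss is at most $\Phi_T(p)+(2T+1)\zeta$.

*Lower bound.* Choose Borel maximizers in (2) and jointly Borel posteriors (Bertsekas and Shreve 1978, Propositions 7.33 and 7.27). In period $t$, nature computes the law of $s_t$ given $r_{1:t-1}$ and plays the maximizer for $\Phi_{T-t}$ at that belief. The predictive laws $\bar P_t$ then satisfy $\mathbb E\sum_tb(\bar P_t)=\Phi_T(p)$.

For any policy and market, conditional CVaR lies between $b(\bar P_t)$ and $\ell(y_t,\bar P_t)$. This proves the value formula for both criteria.

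*The limit.* The operator $\mathcal T$ is monotone. Since $\int p^rd\bar P=p$,

$$\mathcal T(\Phi+\langle\cdot,u\rangle)(p)=\mathcal T\Phi(p)+pAu.\tag{6}$$

Thus $\Phi_{T'+T}(\pi)\le\Phi_{T'}(\pi)+\pi\cdot u$ for every $u\in S(\Phi_T)$. The sequence $\Phi_T(\pi)$ is therefore subadditive, and Fekete's lemma applies. ∎

**Proof of Theorem 2.** Let $\hat h$ be the least concave function on $\Delta$ that dominates $h$ on $G$. For continuous $f$, Wasserstein duality (Gao and Kleywegt 2023) states that

$$\max_{P\in\mathcal U_k}\int f\,dP=\inf\Big\{\beta\theta_k+\frac1{N_k}\sum_n\alpha_n:\ \beta\ge0,\ f(r)\le\alpha_n+\beta\|r-r_{nk}\|\ \ \forall n,r\Big\}.$$

Apply Lemma 1 with $C=\mathrm{Id}$, then Fan's theorem at fixed $p$, and then this duality to $f=\ell(y,\cdot)+\gamma_k$. Given $(y,\alpha,\beta)$, the largest permitted $\gamma$ is the continuous function in Step 3. It takes values in $S(\hat h)$ exactly when the inequalities in (3) hold. Therefore

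$$F(p;h)=\max_{(P_k)}\Big\{b(\bar P)+\int\hat h(p^r)\,d\bar P\Big\}.\tag{7}$$

*Grid error.* Changing the initial law changes the expected loss over $t$ periods by at most $tB$ times the TV distance. Hence $\Phi_t$, and also $\Phi_t(\cdot A)$, is $tB$-Lipschitz in TV. Every belief is a convex combination of grid points within distance $K/N_G$: round its partial sums using a common uniform shift. Interpolating the concave function $\Phi_t(\cdot A)$ from $G$ thus costs at most $tBK/N_G$. By (7) and induction,

$$\|F(\cdot;h_{t-1})-\Phi_t\|_\infty\le\delta/3\quad(t\le T),\qquad\|\hat h_t-\Phi_t(\cdot A)\|_\infty\le\delta/3\quad(t<T).$$

*Performance.* Let $u^t$ and $\gamma^t$ be the vectors produced in period $t$. By (3), $\gamma^{t-1}\in S(\hat h_{T-t+1})$. By Fan's theorem, the optimal value in Step 2 for $t>1$ is

$$\max_{p\in\Delta}\big[F(pA;h_{T-t})-p\cdot\gamma^{t-1}\big]\le2\delta/3.$$

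Duality then gives

$$\mathbb E\big[\ell(y_t,r_t)+\gamma^t_{s_t}\big]\le\mathbb E\,u^t_{s_t}=\mathbb E\,(Au^t)_{s_{t-1}}\le\mathbb E\,\gamma^{t-1}_{s_{t-1}}+\delta.$$

For $t=1$, the left side is at most $\Phi_T(\pi)+\delta$. Summing and using $\gamma^T\ge0$ proves the guarantee.

*Size.* The loss is the maximum of two pieces $a(y)'r+a_0(y)$, with $a$ and $a_0$ affine. By minimax, a constraint in (3) holds for one piece and all $r\in\Xi$ if and only if there are vectors $\xi_k$ with $\|\xi_k\|_*\le d_k\beta_k$ and

$$\max_{r\in\Xi}\Big(a(y)-\sum_k\xi_k\Big)'r+\sum_k\xi_k'r_{n_kk}+a_0(y)+h(d)\le\sum_kd_k\alpha_{n_kk}.$$

Linear programming duality removes the maximum. There are $2|G|\prod_kN_k$ such blocks and at most $T(|G|+1)$ programs, where $|G|\le(N_G+1)^{K-1}$. ∎

## Appendix B. Proof of Theorem 3

From here on, we rescale the loss affinely so that $0\le\ell\le1$ and $B=1$.

We have $m_k\in[0,2]$, and $\sum_kp_km_k=1$ by antisymmetry. Thus $y_t\in\mathcal Y$. Put $D=\frac12\sum_{k,l}p_kp_l|R_k-R_l|$. Then $\sum_kp_km_kR_k=p\cdot R-D$, and convexity gives

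$$\ell(y_t,r_t)\le\sum_kp_km_k\ell(y_k^*,r_t)=p\cdot z_t-D.$$

Each $z_{tk}$ lies in $[-1,2]$, so

$$\mathrm{Var}_p(z_t)\le\frac92\sum_{k\ne l}p_kp_l\le\frac{9D}g=\frac D\nu.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log\sum_kp_ke^{-\nu z_{tk}}\le-\nu\,p\cdot z_t+\nu^2\,\mathrm{Var}_p(z_t)\le-\nu\,\ell(y_t,r_t).$$

The product over $t$ of these normalizing sums is

$$\sum_{k_1,\dots,k_T}\frac1K\prod_{t<T}a_{k_tk_{t+1}}\prod_{t\le T}e^{-\nu z_{tk_t}}.$$

Keeping only the true regime path yields

$$\sum_t\ell(y_t,r_t)\le\sum_tz_{ts_t}+\frac1\nu\Big(\log K-\sum_{t<T}\log a_{s_ts_{t+1}}\Big).$$

Each $m_k$ is nonnegative and determined by past returns, so $\mathbb Ez_{ts_t}\le\mathbb ER_{s_t}=V^{\rm obs}$. Taking expectations completes the proof. ∎

## Appendix C. Proof of Theorem 4: Upper Bound

Write $L=\log(1/\varepsilon)$ and fix $\delta>0$. The functions $b$ and $\Gamma_{ij}$ are weakly continuous and 1-Lipschitz in TV.

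**Lemma 2.** *Each $c_{ij}$ is finite. Moreover, there is $\zeta\in(0,1/2]$ such that the following hold for all $i\ne j$, $P\in\mathcal U_j$, and $Q\in\mathcal U_i$.*

*(a) $(R_i-b(Q))+(R_j-b(P))+\mathrm{TV}(P,Q)\ge\zeta$.*

*(b) If $b(Q)\ge R_i-4\zeta$ and $0\le\sigma\le\zeta$, then*

$$\Gamma_{ij}(P)\le(c_{ij}+\delta)\,\mathrm{KL}\big(P\,\|\,(1-\sigma)Q+\sigma P\big)-\zeta.$$

**Proof.** Suppose $Q\in\mathcal U_i^*\cap\mathcal U_j$. Assumption 2 gives $R_i=b(Q)<R_j$. Also $\ell(y,Q)=R_i$ on $\mathcal Y_i^*$, so $\Gamma_{ij}(Q)<0$. Consequently $P\neq Q$ throughout the compact set

$$\{(P,Q)\in\mathcal U_j\times\mathcal U_i^*:\Gamma_{ij}(P)\ge0\}.$$

By lower semicontinuity, KL is bounded away from zero on this set. Hence $c_{ij}<\infty$.

The left side of (a) is lower semicontinuous on a compact set and positive by Assumption 2. This proves (a) for small $\zeta$.

If (b) failed along a sequence $\zeta\to0$, a subsequence would converge to $P\in\mathcal U_j$ and $Q\in\mathcal U_i^*$ with $\Gamma_{ij}(P)\ge(c_{ij}+\delta)\mathrm{KL}(P\|Q)$. This divergence would be finite, and positive by the first paragraph. That contradicts (4). ∎

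Define, by continuity on the boundary,

$$\phi(a,a')=a'\log\Big(1+\frac a{a'}\Big),\qquad\psi(a,a')=\frac{aa'}{a+a'},\qquad w(p)=1-\max_kp_k.$$

All three functions are nonnegative and concave. Our potential is

$$\Phi(p)=\sum_{i\ne j}(c_{ij}+\delta)\,\phi(p_i,p_j)+\frac{K^5}{\zeta^2}\sum_{i<j}\psi(p_i,p_j).$$

The next lemma says that nature can create excess risk only by lowering this potential.

**Lemma 3.** *For all $p\in\Delta$ and $P_k\in\mathcal U_k$,*

$$b(\bar P)-p\cdot R\le\Phi(p)-\int\Phi(p^r)\,d\bar P-\frac\zeta{2K}\,w(p).$$

**Proof.** For a pair with $p_i+p_j>0$, let $\bar P_{ij}=(p_iP_i+p_jP_j)/(p_i+p_j)$. Direct substitution gives

$$I_{ij}:=\phi(p_i,p_j)-\int\phi(p_i^r,p_j^r)\,d\bar P=p_j\,\mathrm{KL}(P_j\|\bar P_{ij}),$$

with value zero if $p_j=0$.

For the same pair, put $a=p_i/(p_i+p_j)$ and $X=a\,dP_i/d\bar P_{ij}$. The expected decrease of $\psi$ is $(p_i+p_j)\mathrm{Var}_{\bar P_{ij}}(X)$. Moreover,

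$$\mathbb E_{\bar P_{ij}}|X-a|=2a(1-a)\,\mathrm{TV}(P_i,P_j).$$

Let $J$ be the sum of these decreases over all pairs. By the Cauchy–Schwarz inequality,

$$p_k\,\mathrm{TV}(P_k,P_l)\le\sqrt{2p_lJ}\qquad\text{whenever }p_k\le p_l.\tag{8}$$

Write $E=b(\bar P)-p\cdot R$ and $w=w(p)$. We must show that

$$E\le\sum_{k\ne l}(c_{kl}+\delta)I_{kl}+\frac{K^5}{\zeta^2}J-\frac{\zeta w}{2K}.\tag{9}$$

Let $p_i$ and $p_j$ be the largest and second-largest coordinates of $p$. Then $w/K\le p_j\le w$.

*Case 1: $w\le\zeta$ and $b(P_i)<R_i-4\zeta$.* Use a decision that is optimal for $P_i$. Since $p_i\ge1/2$, we get $E\le-4\zeta p_i+w\le-w$. This implies (9).

*Case 2: $w\le\zeta$ and $b(P_i)\ge R_i-4\zeta$.* Choose $y\in\mathcal Y_i^*$ minimizing $\ell(y,P_j)$. Then $\ell(y,P_i)\le R_i$, and for $k\ne i$,

$$\ell(y,P_k)-R_k\le\Gamma_{ik}(P_k)+2\,\mathrm{TV}(P_k,P_j).$$

Apply Lemma 2(b) with $\sigma=p_k/(p_i+p_k)\le w$, and then (8):

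$$E\le\sum_{k\ne i}(c_{ik}+\delta)I_{ik}-\zeta w+2K\sqrt{2wJ}.$$

The last term is at most $\zeta w/2+4K^2J/\zeta$. This implies (9).

*Case 3: $w>\zeta$.* Average the inequalities $b(\bar P)\le b(P_k)+\mathrm{TV}(\bar P,P_k)$ with weights $p_k$ to obtain

$$E\le-\sum_kp_k\big(R_k-b(P_k)\big)+\sum_{k\ne l}p_kp_l\,\mathrm{TV}(P_k,P_l).$$

By Lemma 2(a), the first sum is at least $p_j(\zeta-\mathrm{TV}(P_i,P_j))$. Using (8),

$$E\le-\frac{\zeta w}K+K^2\sqrt{2J}\le-\frac{\zeta w}{2K}+\frac{K^5J}{\zeta w}.$$

Since $w>\zeta$, this implies (9). ∎

It remains to bound how much a regime transition raises the potential.

**Lemma 4.** *Uniformly in $p\in\Delta$, as $\varepsilon\to0$,*

$$\Phi(pA)\le\Phi(p)+\varepsilon L\sum_{i\ne j}(c_{ij}+\delta)p_i\lambda_{ij}+o(1)\,w(p)+o(\varepsilon L).$$

**Proof.** The function $\psi$ is Lipschitz, so its terms change by $O(\varepsilon)$. The function $\phi$ is 1-Lipschitz in its first argument, and it is nondecreasing and subadditive in its second. Therefore

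$$\phi\big((pA)_i,(pA)_j\big)\le\phi(p_i,p_j)+\sum_{k\ne j}\phi(p_i,\varepsilon p_k\lambda_{kj})+O(\varepsilon).$$

For every $\sigma\in(0,1]$, we have $\phi(a,a')\le\sigma a+a'\log(1/\sigma)$. Apply this to each term of the sum.

- For $k=i$, take $\sigma=\varepsilon$. The term is at most $\varepsilon+\varepsilon Lp_i\lambda_{ij}$.
- For $k\ne i$ with $p_k\le p_i$, we have $p_k\le w(p)$. Taking $\sigma=\varepsilon$ gives $\varepsilon+O(\varepsilon L)w(p)$.
- For $p_k>p_i$, we have $p_i\le w(p)$. Taking $\sigma=1/L$ gives $w(p)/L+O(\varepsilon\log L)$. ∎

Apply Lemma 4 at $p^r$ and integrate. Concavity gives $\int w(p^r)\,d\bar P\le w(p)$. For small $\varepsilon$, the negative term in Lemma 3 absorbs $o(1)w(p)$. Hence

$$\mathcal T\Phi(p)\le\Phi(p)+p\cdot u,\qquad u_i=R_i+\varepsilon L\sum_{j\ne i}(c_{ij}+\delta)\lambda_{ij}+o(\varepsilon L).$$

Since $\Phi\ge0$, monotonicity and (6) give $\Phi_T(\pi)\le\Phi(\pi)+T\,\pi\cdot u$. By Theorem 1, $V\le\pi\cdot u$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves the upper bound.

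## Appendix D. Proof of Theorem 4: Lower Bound

**Step 1: Choice of laws.** Call $(i,j)$ *active* if $c_{ij}>0$. For each active pair, fix $P_{ij}\in\mathcal U_j$ that yields a positive ratio in (4). Let $Q_{ij}$ minimize $\mathrm{KL}(P_{ij}\|\cdot)$ over $\mathcal U_i^*$, with $Q_{ij}=Q_{ik}$ whenever $P_{ij}=P_{ik}$. Put

$$D_{ij}=\mathrm{KL}(P_{ij}\|Q_{ij})\in(0,\infty),\qquad\Gamma_{ij}=\Gamma_{ij}(P_{ij}).$$

Fix $\zeta\in(0,1/4)$. For $\xi>0$, define

$$\mathcal B_i=\Big\{y:\max_{P\in\mathcal U_i}\ell(y,P)\ge R_i+2\xi\Big\}.$$

By compactness, we can fix $\xi$ so small that, for all active pairs,

$$y\notin\mathcal B_i\ \Longrightarrow\ \ell(y,P_{ij})-R_j\ge\Gamma_{ij}-\zeta.\tag{10}$$

There is also a Borel map $Z_i:\mathcal Y\to\mathcal U_i$ with finitely many values such that

$$\ell(y,Z_i(y))\ge R_i+\xi\,\mathbb 1\{y\in\mathcal B_i\}.$$

To construct it, use a finite open cover of the compact set $\mathcal B_i$, and use a fixed element of $\mathcal U_i^*$ outside $\mathcal B_i$.

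**Step 2: The market.** Fix any policy. For active pairs set

$$n_{ij}=\Big\lfloor\frac{(1-2\zeta)L}{D_{ij}-\log(1-2\zeta)}\Big\rfloor.$$

Set $n_{ij}=0$ for other pairs, and let $n=1+\max n_{ij}=O(L)$.

The first $n_{ij}$ periods of a spell in regime $j$ entered from regime $i$ are *transient*. In them, nature draws returns independently from $P_{ij}$. All other periods are *settled*. In a settled period of regime $i$, nature uses

$$(1-2\zeta)Q_{i\hat\jmath}+\zeta\bar Q_i+\zeta Z_i(y_t).\tag{11}$$

Here $\bar Q_i$ is the average of the $Q_{ij}$ over active pairs $(i,j)$. The index $\hat\jmath$ comes from a consistent classifier among the finitely many distinct laws $P_{ij}$, applied to the last $\lceil\sqrt L\rceil$ returns. It is arbitrary if fewer returns are available. If $i$ has no active pair, nature uses $Z_i(y_t)$.

This defines a market, because the balls are convex and $y_t$ is a function of past returns. Every $Q\in\mathcal U_i^*$ satisfies $\ell(y,Q)\ge R_i$ for all $y$. Thus, in a settled period of regime $i$, the conditional excess loss over $R_i$ is at least

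$$\zeta\xi\,\mathbb 1\{y_t\in\mathcal B_i\}.\tag{12}$$

**Step 3: Change of measure.** For $t>2n$ and $0\le u<n_{ij}$, define

$$E_i=\{s_{t-2n}=\dots=s_t=i\},$$

$$E_{iju}=\{s_{t-2n}=\dots=s_{t-u-1}=i,\ \ s_{t-u}=\dots=s_t=j\}.$$

Then $\mathbb P(E_{iju})=\varepsilon\pi_i\lambda_{ij}(1+o(1))$. All error terms here and below are uniform in $t$, $u$, and the policy. We claim that

$$\mathbb P(E_{iju},\,y_t\in\mathcal B_i)\le o(\varepsilon)+2\lambda_{ij}\varepsilon^\zeta\,\mathbb P(E_i,\,y_t\in\mathcal B_i).\tag{13}$$

Condition on a full history up to $t-u-1$ that is compatible with both events. For small $\varepsilon$, the ratio of the probabilities of the two regime continuations is $a_{ij}a_{jj}^u/a_{ii}^{u+1}\le2\varepsilon\lambda_{ij}$.

On $E_{iju}$, the returns $r_{t-u},\dots,r_{t-1}$ have law $P_{ij}^{\otimes u}$. On $E_i$, all these periods are settled. Let $W$ count those among them in which $Q_{i\hat\jmath}\ne Q_{ij}$, viewed as a function of the returns. By (11), the law of these returns on $E_i$ dominates the measure

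$$(1-2\zeta)^u(\zeta/K)^W\,Q_{ij}^{\otimes u}.$$

Consequently, $P_{ij}^{\otimes u}$ is at most $\varepsilon^{\zeta-1}$ times that law on the event

$$\sum_{l=t-u}^{t-1}\log\frac{dP_{ij}}{dQ_{ij}}(r_l)-u\log(1-2\zeta)+W\log\frac K\zeta\le(1-\zeta)L.\tag{14}$$

We check that (14) has probability $1-o(1)$ under $P_{ij}^{\otimes u}$. The summands are integrable with mean $D_{ij}$. By the $L^1$ law of large numbers, their sum differs from $uD_{ij}$ by $o(L)$ in expected absolute value. Consistency of the classifier gives $\mathbb EW\le\lceil\sqrt L\rceil+o(1)\,n=o(L)$. Finally, $u(D_{ij}-\log(1-2\zeta))\le(1-2\zeta)L$. Markov's inequality now gives the assertion. Since $y_t$ depends only on returns, (13) follows.

**Step 4: Accounting.** By (10), the conditional excess loss on $E_{iju}$ is at least

$$\Gamma_{ij}-\zeta-2\cdot\mathbb 1\{y_t\in\mathcal B_i\}.$$

If period $t$ is transient but no $E_{iju}$ occurs, the window contains two switches. This has probability $O(n^2\varepsilon^2)=o(\varepsilon L)$, and the excess loss is always at least $-1$. Combining these facts with (12) and (13),

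$$\mathbb E\big[\ell(y_t,r_t)-R_{s_t}\big]\ge\varepsilon\sum_{\text{active}}\pi_i\lambda_{ij}n_{ij}(\Gamma_{ij}-\zeta)+\big(\zeta\xi-O(L\varepsilon^\zeta)\big)\sum_i\mathbb P(E_i,\,y_t\in\mathcal B_i)-o(\varepsilon L).$$

The middle term is nonnegative for small $\varepsilon$. Average over $t$, take the infimum over policies, and let $T\to\infty$. We obtain

$$\liminf_{\varepsilon\to0}\frac{V-V^{\rm obs}}{\varepsilon L}\ge\sum_{\text{active}}\pi_i\lambda_{ij}\,\frac{(1-2\zeta)(\Gamma_{ij}-\zeta)}{D_{ij}-\log(1-2\zeta)}.$$

Let $\zeta\to0$, and then choose the $P_{ij}$ so that $\Gamma_{ij}/D_{ij}\to c_{ij}$. This proves the lower bound and completes the proof of Theorem 4. ∎
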